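# On the Limits of Convexity as a Certificate for the Bethe Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leisenberger, Knoll, and Pernkopf (2024) proposed convexity of the Bethe free energy on the Bethe box as an indicator that the Bethe approximation is reliable. On graphs of maximum degree $\Delta$, their edge criterion guarantees convexity when $(\Delta-1)\tanh|J_{ij}|<1$. We show that, as a guarantee of tractable inference, this range cannot be extended at all. For every $\Delta\ge3$ and every $t>1/(\Delta-1)$, it is NP-hard to approximate the partition function within an exponential factor on models with $\tanh|J_{ij}|\le t$. This holds even if the Bethe free energy is strongly convex and belief propagation converges geometrically from every initialization, for all external fields. Moreover, every Ising model is an exact marginal of a polynomially larger model with these two properties. The larger model meets the edge criterion after an arbitrarily small relative increase of the temperature. Both results rest on a frustrated four-cycle that strengthens the true correlations while it damps belief propagation.

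## 1 Introduction

The Bethe approximation replaces probabilistic inference by an optimization problem over local beliefs. Its solution comes without an error estimate, so one looks for signs that it can be trusted. The usual signs are a unique minimum and the convergence of loopy belief propagation (LBP).

Leisenberger et al. (2024) added a third sign: convexity on the Bethe box, a submanifold of the domain that contains all stationary points. They derived two sufficient conditions for it and observed that the approximation is mostly accurate while convexity is certified. Their conditions ignore the signs of the couplings, and they conjectured that frustration helps to preserve convexity. One might therefore hope that sharper convexity tests would certify inference in frustrated models at much lower temperatures.

We prove that this hope fails in the worst case. We work with a property that we call stability. It implies strong convexity, uniqueness of the minimum, and geometric convergence of LBP, all with constants that do not depend on the fields or the size of the model.

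Our first result concerns the partition function (Theorem 5). On degree-$\Delta$ models, it has an efficient approximation scheme for every coupling bound below the threshold of the edge criterion. For every bound above that threshold, it is NP-hard to approximate even on stable models. An oracle for convexity would thus not move the computational threshold.

Our second result concerns the marginals (Theorem 6). By adding hidden variables, any Ising model can be made stable without changing the distribution of its original variables. The Bethe marginals of these variables are then almost those of independent spins. It follows that, on stable models, it is NP-hard to tell whether a Bethe marginal is almost exact or almost maximally wrong (Corollary 7).

Sec. 2 fixes the notation and reviews earlier work. Sec. 3 develops the construction, states the results, and discusses their sharpness. Sec. 4 concludes. The proofs are in Appendices A–D.

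## 2 Background

We collect the external facts that we use (Sec. 2.1), define the models (Sec. 2.2) and their Bethe approximation (Sec. 2.3), and describe the closest results (Sec. 2.4).

### 2.1 Mathematical Preliminaries

Graphs are finite and simple. Node $i$ has neighborhood $\mathcal N(i)$ and degree $d_i$. Each edge gives two arcs, and the arc $j\to i$ *feeds* the arc $i\to l$ if $l\neq j$. The non-backtracking matrix is the 0–1 matrix of this relation. An *$n$-lift* of a graph replaces each node by $n$ copies and each edge by a perfect matching between the copies of its ends. We use three known facts.

* **(F1)** If a connected graph has minimum degree at least two and is not a cycle, its non-backtracking matrix is irreducible (Kotani and Sunada, 2000). Its spectral radius is at least the average degree minus one (Alon et al., 2002).
* **(F2)** In an Ising model with nonnegative couplings and fields, $\mathbb E x_i$ and $\mathbb E x_ix_j$ are nonnegative and nondecreasing in every coupling and field (Griffiths, 1967; Kelly and Sherman, 1968).
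* **(F3)** For some $\varepsilon_0>0$, it is NP-hard to approximate the size of a maximum cut of a cubic graph on $V$ nodes within $\varepsilon_0V$ (Berman and Karpinski, 1999; Alimonti and Kann, 2000).

### 2.2 Model Specification

A *model* is a distribution
$$p(x)=\frac1Z\exp\Big(\sum_{\{i,j\}}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{\pm1\}^N,$$
where the first sum runs over the edges of a graph. The inverse temperature is absorbed into the couplings $J_{ij}$ and the fields $\theta_i$. We call $t_{ij}=\tanh J_{ij}$ the *strength* of an edge. Strengths multiply along a path whose inner nodes have no fields and no further edges. Parallel strengths $a$ and $b$ combine to $(a+b)/(1+ab)$.

### 2.3 Bethe Approximation and Belief Propagation

LBP with parallel updates is the iteration
$$\nu^{s+1}_{i\to j}=f_{ij}(h^s_{i\to j}),\qquad h^s_{i\to j}=\theta_i+\sum_{k\in\mathcal N(i)\setminus j}\nu^s_{k\to i},\qquad f_{ij}(h)=\operatorname{artanh}(t_{ij}\tanh h).\tag{1}$$
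We have $|f_{ij}(h)|\le|h|$ and $|f_{ij}(h)|\le|J_{ij}\tanh h|$. Further, $f'_{ij}(h)=t_{ij}\gamma$, where $\gamma=(1-\tanh^2h)/(1-t_{ij}^2\tanh^2h)$ lies in $(0,1]$ and satisfies
$$(1-t_{ij}^2)\tanh^2h\le1-\gamma\le\tanh^2h.\tag{2}$$

We parameterize the Bethe box by the magnetizations $m\in(-1,1)^N$. Given $m$, the optimal belief on an edge is proportional to $\exp(J_{ij}x_ix_j+h_{i\to j}x_i+h_{j\to i}x_j)$. Its two parameters are determined smoothly by the means $m_i,m_j$ (Welling and Teh, 2001). With $\nu_{i\to j}(m)=f_{ij}(h_{i\to j})$ we have $\operatorname{artanh}m_i=h_{i\to j}+\nu_{j\to i}$. On the box, the Bethe free energy is $\mathcal F_B(m)=\mathcal F_0(m)-\theta\cdot m$, where
$$\frac{\partial\mathcal F_0}{\partial m_i}=\operatorname{artanh}m_i-\sum_{j\in\mathcal N(i)}\nu_{j\to i}(m).\tag{3}$$
Thus $\nu(m)$ is a fixed point of (1) for the fields $\theta=\nabla\mathcal F_0(m)$, and all fixed points arise in this way (Yedidia et al., 2005). The Bethe Hessian $\mathbf H_B=\nabla^2\mathcal F_0$ does not depend on $\theta$.

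In terms of strengths, the *edge criterion* for convexity of Leisenberger et al. (2024) reads
$$t_{ij}^2(d_i-1)(d_j-1)<1.\tag{4}$$
They state it for edges with $d_i,d_j>2$. When we say that a model meets it, we mean that it holds on all edges.

### 2.4 Related Work

Tatikonda and Jordan (2002) and Mooij and Kappen (2007) gave conditions for the convergence of LBP that are based on correlation decay on the computation tree. Watanabe and Fukumizu (2009) related the Bethe Hessian to the linearization of LBP. They, and Watanabe (2011), also showed that frustration forces a unique fixed point on special graphs for arbitrary coupling magnitudes.

Inaccurate Bethe marginals are well documented. Pitkow et al. (2011) exhibited marginals that no stable fixed point reproduces. Midha et al. (2026) discuss stable fixed points that lie in the wrong phase, for example on the square lattice, where LBP orders before the model does. We need the opposite error, and we need it to persist for all fields.

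For maximum degree $\Delta$ and $|t_{ij}|\le t<1/(\Delta-1)$, Zhang et al. (2011), following Weitz (2006), gave a fully polynomial-time approximation scheme (FPTAS) for $Z$ with arbitrary signs and fields. Above this threshold, Sly and Sun (2014) and Galanis et al. (2016) proved hardness for antiferromagnets. These are the results closest to ours. Their gadgets are almost regular bipartite graphs whose two phases correspond to two Bethe minima, so they do not address models with a convex Bethe free energy.

We borrow the idea of reducing from maximum cut through two-phase gadgets from Sly (2010) and Sly and Sun (2014). The simulation of arbitrary spin models by a restricted family was studied by De las Cuevas and Cubitt (2016), with no constraint on the Bethe free energy.

## 3 Limits of Convexity: Theory

We address three questions:

1. Can a model have an ordered phase although its Bethe free energy is strongly convex (Sec. 3.2)?
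2. Does convexity make the partition function easier to approximate (Sec. 3.3)?
3. Does convexity restrict the true marginals (Sec. 3.4)?

Throughout, we fix $\Delta\ge3$ and $t\in\big(\frac1{\Delta-1},1\big)$.

### 3.1 Stability: A Strong Form of Convexity

A *run* of LBP is a solution of (1) with arbitrary initial messages and arbitrary fields, which may change at every step. Let $\gamma^s_{i\to j}$ be the value of $\gamma$ at $h^s_{i\to j}$. The linearization along the run, with field perturbations $b^s$, is
$$y^{s+1}_{i\to j}=t_{ij}\gamma^s_{i\to j}\Big(b_i^s+\sum_{k\in\mathcal N(i)\setminus j}y^s_{k\to i}\Big).\tag{5}$$
Put $(Sy)_i=\sum_{k\in\mathcal N(i)}y_{k\to i}$ and $\|y\|_*^2=\|y\|^2+\|Sy\|^2$, where $\|\cdot\|$ is the Euclidean norm.

For $K\ge1$, a model is **$K$-stable** if, for every run, every solution of (5), and every $T$,
$$\sum_{s=0}^T\|y^s\|_*^2\le K^2\Big(\|y^0\|_*^2+\sum_{s=0}^T\|b^s\|^2\Big).\tag{6}$$
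This property depends only on the couplings. It is preserved by disjoint unions and by adding isolated nodes. It also implies all three signs of reliability from Sec. 1.

**Proposition 1.** *In a $K$-stable model, the following hold for all fields.*

*(a) LBP has a unique fixed point $\nu^\star$, and $\|\nu^s-\nu^\star\|_*\le K(1-K^{-2})^{s/2}\|\nu^0-\nu^\star\|_*$ for every initialization.*

*(b) $\mathbf H_B\succeq I/(1+K)$ on the whole Bethe box.*

Stability survives the addition of weak edges, even if there are many of them.

**Lemma 2.** *Take a $K$-stable model of maximum degree at most $\Delta$. Add new edges whose matrix $(|J_{ij}|)$ has spectral norm at most $1/(12K)$. The resulting model is $K'$-stable, where $K'$ depends only on $K$ and $\Delta$.*

Both statements are proved in Appendix A.

### 3.2 Frustrated Clusters: An Ordered Phase in a Stable Model

**The base graph.** Take a connected $\Delta$-regular graph and replace one edge by a path $0,1,\dots,6$, where $0$ and $6$ are the old end nodes. Call the result $G_0$, and let $1/t_0$ be the spectral radius of its non-backtracking matrix. By (F1), we have $t_0<t$ if the regular graph is large enough. We fix such a $G_0$ and put $\tau=t_0^3$. With strength $t_0$ on all edges, the model is critical for LBP.

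**The gadget.** For a small $\eta>0$, we make two changes:

* the edge $\{3,4\}$ gets strength $t_0(1+\eta/\tau)$;
* a *chord* $\{2,5\}$ of strength $-\eta$ is added.

The path from $2$ to $5$ now has strength $\tau+\eta$ and forms a frustrated four-cycle with the chord. The true combined strength of the two is
$$\tau'=\frac{\tau}{1-\eta(\tau+\eta)}>\tau.\tag{7}$$
Linearized LBP instead adds the two routes, which gives exactly $\tau$. It also counts walks around the four-cycle, whose weight is negative. The gadget therefore moves the true model and its Bethe approximation to opposite sides of the critical point, as Propositions 3 and 4 make precise.

**The clusters.** A *cluster* is an $n$-lift of $G_0$, with strength $t_0$, in which the gadget is installed on each of the $n$ copies of the path. The copies of node $1$ are its *ports*. A cluster has no fields, its maximum degree is $\Delta$, and its ports have degree two. We take $\eta$ so small that all strengths have magnitude at most $t$ and $t_0\tau'/\tau<1$.

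**Proposition 3.** *For every sufficiently small $\eta>0$ there is a constant $K_0$ such that all clusters are $K_0$-stable.*

We fix such an $\eta$. Let $M$ be the sum of the spins at the ports.

**Proposition 4.** *There are constants $c,\kappa,m_0>0$ and, for every integer $k\ge2$, a cluster with $n\in[k,k^4]$ ports, constructible in time polynomial in $k$, such that:*

*(a) $\mathbb EM^2\ge cn^{1+\kappa}$;*

*(b) if any fixed field $h>0$ is applied to all ports, then $\liminf_{k\to\infty}\mathbb EM/n\ge m_0$.*

These clusters have a spontaneous magnetization, although their Bethe free energy is uniformly strongly convex. This answers the first question. The proofs are in Appendix B.

### 3.3 Partition Function: Hardness Immediately Beyond the Edge Criterion

The sign of $M$ acts as a macroscopic spin. Weak matchings between the ports of different clusters make these spins interact strongly, and by Lemma 2 they preserve stability. In Appendix C we use them to encode maximum cut.

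**Theorem 5.** *For every $\Delta\ge3$ and $t\in(\frac1{\Delta-1},1)$, there are constants $K,c>0$ such that it is NP-hard to approximate $\log Z$ within $cN$ on $K$-stable models with $N$ nodes, no fields, maximum degree $\Delta$, and $|t_{ij}|\le t$. The reduction is deterministic and uses only four fixed coupling values.*

### 3.4 Marginals: Every Model Is Contained in a Stable One

Suppose that two spins are attached to a cluster by $n$ edges each, all with coupling $w$. Their Bethe marginals change by $O(nw^2)$. Their true interaction is governed by $w^2\,\mathbb EM^2$, which is polynomially larger by Proposition 4(a). In Appendix D we use this gap to simulate arbitrary couplings.

**Theorem 6.** *For every $\Delta\ge3$ and $t\in(\frac1{\Delta-1},1)$, there is a constant $K$ with the following property. Let $p$ be any model on $N$ visible variables, and let $\delta\in(0,1)$. Then there is a $K$-stable model $\hat p$ with $\operatorname{poly}(N,\max|J_{ij}|,1/\delta)$ additional hidden variables such that:*

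*(a) the marginal of $\hat p$ on the visible variables is exactly $p$;*

*(b) hidden nodes have degree at most $\Delta$, all strengths have magnitude at most $t$, and all edges at visible nodes satisfy (4);*

*(c) the Bethe magnetization of every visible variable $i$ in $\hat p$ is within $\delta$ of $\tanh\theta_i$, where $\theta_i$ is its field in $p$.*

The $\ell^1$-error of a singleton marginal equals the error of its magnetization and is at most $2$.

**Corollary 7.** *Fix $\delta\in(0,1)$. Given a $K$-stable model with property (b) and one of its nodes, it is NP-hard to decide whether the $\ell^1$-error of the Bethe marginal at this node is at most $\delta$ or at least $2-\delta$.*

### 3.5 Theoretical Discussion

**The threshold is sharp.** Consider models of maximum degree $\Delta$ with a strength bound $t<1/(\Delta-1)$. The matrix acting on $y^s$ in (5) has absolute row and column sums at most $(\Delta-1)t<1$, so these models are uniformly stable. They also admit the FPTAS of Zhang et al. (2011). By Theorem 5, the computational threshold for stable models is therefore exactly $1/(\Delta-1)$, as it is for unrestricted models.

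**The examples almost meet the edge criterion.** Given $\varepsilon>0$, choose $t$ with $\operatorname{artanh}t<(1+\varepsilon)\operatorname{artanh}\frac1{\Delta-1}$. All models in Theorems 5 and 6 and Corollary 7 then satisfy (4) once the temperature is multiplied by $1+\varepsilon$.

**Convergence of LBP does not imply uniqueness on the computation tree.** Leisenberger et al. (2024) list this converse of the theorem of Tatikonda and Jordan (2002) as unknown. Every cluster is a counterexample, as we verify at the end of Appendix B.

**Scope.** Our statements concern the worst case and do not contradict the experiments of Leisenberger et al. on small random models. The constants and the degree of the polynomial depend on $\Delta$ and $t$. We prove convergence only for parallel updates. The visible nodes in Theorem 6 and Corollary 7 have unbounded degree. Unless NP = RP, frustration is necessary for Theorem 5, because ferromagnets without fields admit a randomized approximation scheme (Jerrum and Sinclair, 1993).

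## 4 Conclusion

Frustration can keep the Bethe free energy strongly convex, and LBP globally convergent, after the model has entered an ordered phase. This happens arbitrarily close to the threshold of the edge criterion, for every degree bound, and it suffices to encode NP-hard problems and arbitrary Ising distributions. A reliability guarantee beyond that threshold must therefore assume more than convexity and convergence, for instance a condition on short frustrated cycles.

## Appendix A. Proofs of Sec. 3.1

**Proof of Proposition 1.** (a) Set $b=0$ and apply (6) to the run restarted at time $s$. The tail $Q_s=\sum_{s'\ge s}\|y^{s'}\|_*^2$ satisfies $Q_s\le K^2\|y^s\|_*^2$, so $Q_{s+1}\le(1-K^{-2})Q_s$. The derivative of the $s$-fold LBP map therefore has norm at most $K(1-K^{-2})^{s/2}$ everywhere. The claim follows from the mean value inequality and the contraction principle.

(b) Fix $m$ and a vector $v$. Differentiate the fixed point equations for $\nu(m)$ and $\theta=\nabla\mathcal F_0(m)$ in direction $v$. This gives a time-independent solution $y$ of (5) with $b=\mathbf H_Bv$. Letting $T\to\infty$ in (6) yields $\|y\|_*\le K\|b\|$. By (3), $v_i=(1-m_i^2)(b_i+(Sy)_i)$, and so
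$$\|v\|\le(1+K)\|\mathbf H_Bv\|.$$
Hence all eigenvalues of $\mathbf H_B$ have magnitude at least $1/(1+K)$, and they cannot change sign on the connected box. The messages in (3) are bounded, so $\nabla\mathcal F_0$ points outward on the boundary of $[-1+\varepsilon,1-\varepsilon]^N$ for small $\varepsilon$. Thus $\mathcal F_0$ has a local minimum, where no eigenvalue is negative. ∎

**Proof of Lemma 2.** Let $\omega=1/(12K)$. Write $y$ and $y'$ for the linearized messages on old and new arcs, and put $g=b+Sy+Sy'$. Then
$$|y'^{\,s+1}_{i\to j}|\le|J_{ij}|\big(|g_i^s|+|y'^{\,s}_{j\to i}|\big).$$
The matrix $(|J_{ij}|)$ of the new edges has spectral norm at most $\omega$, so its rows have Euclidean norm at most $\omega$. Hence both $\|y'^{\,s+1}\|$ and $\|Sy'^{\,s+1}\|$ are at most $\omega(\|g^s\|+\|y'^{\,s}\|)$.

Let $Y,Y',B$ be the $\ell^2$-norms over $0\le s\le T$ of $\|y^s\|_*$, $\|y'^{\,s}\|_*$, $\|b^s\|$. The old messages form a run of the old model, with the new messages absorbed into the fields. Therefore
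$$Y\le K(\|y^0\|_*+B+Y'),\qquad Y'\le\|y'^{\,0}\|_*+2\omega(B+Y+2Y').$$
Since $2\omega(K+2)\le\frac12$, we get $Y'\le2\|y'^{\,0}\|_*+\|y^0\|_*+B$, and then a corresponding bound on $Y$. Finally, $\|Sy^0\|\le\sqrt\Delta\|y^0\|$ implies $\|y^0\|_*+\|y'^{\,0}\|_*\le C_\Delta\|(y^0,y'^{\,0})\|_*$. ∎

## Appendix B. Proofs of Sec. 3.2

**Proof of Proposition 3.** In this proof, arcs and degrees refer to the lift without its chords. The positive constants $c,C,L$ and those in $O(\cdot)$ depend only on $G_0$ and $t$. They do not depend on $\eta$, the lift, the run, or $T$.

*Part 1: An energy inequality.* Lift the positive Perron vector $z$ of $G_0$. It satisfies $z_{i\to l}=t_0\sum_{j\ne l}z_{j\to i}$. Define
$$u_e^s=y_e^s/z_e,\qquad\pi_{i\to j}=z_{i\to j}z_{j\to i},\qquad P_{fe}=t_0z_e/z_f\ \text{ if $e$ feeds $f$},$$
and $P_{fe}=0$ otherwise. The Perron equation gives $\sum_eP_{fe}=1$ and $\sum_f\pi_fP_{fe}=\pi_e$.

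For an arc $f$ leaving $i$, equation (5) becomes
$$u_f^{s+1}=\gamma_f^s\big((Pu^s)_f+p_f^s\big),\qquad p_f^s=\Big(\frac{t_f}{t_0}-1\Big)(Pu^s)_f+\frac{t_f}{z_f}(b_i^s+\tilde y_i^s).\tag{8}$$
Here $\tilde y_i^s$ is the linearized message that enters $i$ along a chord, or zero if there is no chord at $i$.

Since $0<\gamma_f^s\le1$, we have $(u_f^{s+1})^2\le u_f^{s+1}((Pu^s)_f+p_f^s)$. Expanding the square gives
$$\sum_eP_{fe}(u_e^s-u_f^{s+1})^2\le\sum_eP_{fe}(u_e^s)^2-(u_f^{s+1})^2+2u_f^{s+1}p_f^s.$$
Multiply by $\pi_f$ and sum over $f$ and $0\le s<T$. The first two terms on the right telescope, so
$$\mathcal D:=\sum_{s<T}\sum_{f,e}\pi_fP_{fe}(u_e^s-u_f^{s+1})^2\le C\|y^0\|^2+2\sum_{s<T}\sum_f\pi_fu_f^{s+1}p_f^s.\tag{9}$$
We also put
$$\mathcal U=\sum_{s\le T}\|u^s\|^2,\qquad\mathcal I=\|y^0\|^2+\sum_{s\le T}\|b^s\|^2.$$
By (5), $\|y^s\|^2\le C\mathcal I$ during any bounded number of initial steps.

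*Part 2: Nearby messages of equal parity are close.* Call a pair $(e,s)$ a *state*. Link $(e,s)$ and $(f,s+1)$ if $e$ feeds $f$. Up to constant factors, $\mathcal D$ is the sum of the squared differences of $u$ over all links. On a copy of the path $0,\dots,6$, the *parity* of the state $(j\to i,s)$ is $i+s \bmod 2$.

We claim that, for a suitable $L$ and all $s\ge L$, any two such states of equal parity with times in $[s-2,s+1]$ are joined by at most $L$ links, all with times in $[s-L,s+1]$.

For a node $o$ of degree at least three, let $[o,r]$ consist of all states $(j\to o,r)$ and $(o\to j,r+1)$. Its links form a complete bipartite graph minus a perfect matching, which is connected. Node $0$ has a neighbor $o$ of degree $\Delta$, and $[o,r-1]$ meets both $[0,r-2]$ and $[0,r]$. So the sets $[0,r-2]$ and $[0,r]$ are joined.

Going backward in time, the state $(i-1\to i,r)$ leads to $[0,r-i]$. The state $(i+1\to i,r)$ leads to $[6,r+i-6]$, and from there to $[0,r+i-12]$. In both cases we reach some $[0,r']$ with $r-12\le r'<r$ and $r'\equiv r+i \pmod 2$. This proves the claim.

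By (F1), we may enlarge $L$ so that every arc of $G_0$ can be reached from every other arc in at most $L$ non-backtracking steps.

*Part 3: The gadget dissipates energy.* The terms $b_i^s$ in (8) contribute at most $C\sqrt{\mathcal U\mathcal I}$ to (9). The remaining terms of $p$ are supported on the gadgets.

Fix a gadget and a time $s$ with $L\le s<T$. Consider the window of everything within distance $L$ of its path and with time in $[s-L,s+1]$. Let $R$, $D$, and $B$ be the Euclidean norms, over this window, of the values $u$, of their differences along links, and of the values $b$.

Put $\alpha=z_{1\to2}$ and $\alpha'=z_{6\to5}$. Then $z_{4\to5}=\tau\alpha$, $z_{3\to2}=\tau\alpha'$, and $\pi_{4\to3}=t_0\tau\alpha\alpha'$. The remaining contribution of the gadget to $\sum_f\pi_fu_f^{s+1}p_f^s$ is $G+G'$, where
$$G=t_0\,y^s_{5\to2}\big(\alpha u^{s+1}_{2\to1}+\tau\alpha'u^{s+1}_{2\to3}\big)+\eta t_0\alpha\alpha'\,u^{s+1}_{4\to3}u^s_{5\to4},\tag{10}$$
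$$y^s_{5\to2}=-\eta\,\gamma^{s-1}_{5\to2}\big(b_5^{s-1}+\tau\alpha u^{s-1}_{4\to5}+\alpha'u^{s-1}_{6\to5}\big).\tag{11}$$
The term $G'$ arises from $G$ by the reflection $i\mapsto7-i$ and the exchange of $\alpha$ and $\alpha'$.

Let $X=u^{s+1}_{4\to3}$. All states whose values $u$ occur in (10) and (11) have the parity of $s$, and so does $(3\to4,s-2)$. By Part 2, each of these values is $X+O(D)$.

It remains to control $\gamma:=\gamma^{s-1}_{5\to2}$, because a large field could switch the chord off. We show that such a field would also damp the path. Put $\gamma_1=\gamma^{s-1}_{5\to4}$ and $\gamma_2=\gamma^{s-2}_{4\to5}$. By (1),
$$h^{s-1}_{5\to2}=h^{s-1}_{5\to4}+\nu^{s-1}_{4\to5}-\nu^{s-1}_{2\to5},\qquad|\nu^{s-1}_{4\to5}|\le|h^{s-2}_{4\to5}|,\qquad\tanh|\nu^{s-1}_{2\to5}|\le\eta.$$
The subadditivity of $\tanh$ on $[0,\infty)$ and (2) give
$$1-\gamma\le C\big((1-\gamma_1)+(1-\gamma_2)+\eta^2\big).$$
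On the other hand, (8) gives
$$u^s_{5\to4}=\gamma_1u^{s-1}_{6\to5}+O(B+\eta R),\qquad u^{s-1}_{4\to5}=\gamma_2u^{s-2}_{3\to4}+O(B).$$
Hence $(1-\gamma_1)|X|$ and $(1-\gamma_2)|X|$ are $O(D+B+\eta R)$, and so is $(1-\gamma)|X|$. Inserting this into (10) and (11), we obtain
$$G=-\eta t_0\big[(\alpha'+\tau\alpha)(\alpha+\tau\alpha')-\alpha\alpha'\big]X^2+O\big(\eta R(D+B+\eta R)\big).$$
The square bracket is a positive constant. The same estimate holds for $G'$ with $u^{s+1}_{3\to4}$ in place of $X$, since all its states have the parity of $s+1$.

*Part 4: Summation.* Each state, link, and value of $b$ lies in at most $C$ windows. Sum over all gadgets and all $L\le s<T$. By (9) and the Cauchy–Schwarz inequality,
$$\mathcal D+c\eta\sum X^2\le C\big(\mathcal I+\sqrt{\mathcal U\mathcal I}+\eta\sqrt{\mathcal U\mathcal D}+\eta^2\mathcal U\big).\tag{12}$$
Walks in $G_0$ lift. Hence every state with time greater than $2L$ is joined, by at most $L$ links going backward in time, to a state on a copy of the arc $4\to3$. The value of that state is one of the $X$ in the sum. Each link and each $X$ is used at most $C$ times, so
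$$\mathcal U\le C\Big(\mathcal I+\mathcal D+\sum X^2\Big).$$
Add a small constant times $\eta$ times this inequality to (12). With new constants,
$$\tfrac12\mathcal D+c\eta\,\mathcal U\le C\big(\mathcal I+\sqrt{\mathcal U\mathcal I}+\eta\sqrt{\mathcal U\mathcal D}+\eta^2\mathcal U\big).$$
Now $C\eta\sqrt{\mathcal U\mathcal D}\le\frac12\mathcal D+\frac12C^2\eta^2\mathcal U$. For small $\eta$ the terms in $\eta^2\mathcal U$ are absorbed on the left, and we get $\mathcal U\le C\eta^{-2}\mathcal I$. Equation (11) and its reflection bound the chord messages at all times $s\ge1$ in terms of $u$ and $b$. Since $\|Sy\|\le\sqrt\Delta\|y\|$, inequality (6) follows. ∎

**Proof of Proposition 4.** We obtain lifts of logarithmic girth by the method of Margulis (1982). The group $SL_2(\mathbb Z)$ contains free groups of every finite rank. Fix a spanning tree of $G_0$ and label its edges by the identity. Orient the other edges and label them by distinct free generators.

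Let the nodes of the lift be the pairs $(i,g)$ with $g\in SL_2(\mathbb Z/k\mathbb Z)$, so that $k\le n\le k^4$. An edge from $i$ to $j$ with label $A$ joins $(i,g)$ to $(j,gA)$. A cycle of length $\ell$ spells a nonempty reduced word of length at most $\ell$ that equals the identity modulo $k$. The entries of this matrix are at most $C^\ell$ in magnitude, so $C^\ell\ge k-1$. The lift thus has girth at least $c\log n$ before the chords are added.

By (7), the ports have the same joint distribution as in the following ferromagnet on the lift. It has no chords, the copies of $\{3,4\}$ have strength $t_0\tau'/\tau>t_0$, and all other edges have strength $t_0$. This equality of distributions persists when fields are applied to the ports.

Weight the non-backtracking matrix of $G_0$ by the strengths of this ferromagnet. By irreducibility, its Perron eigenvalue $r$ is greater than one. Let $\zeta>0$ satisfy $t_f\sum_{e\text{ feeds }f}\zeta_e=r\zeta_f$.

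(a) Define the weight of a walk as the product of its strengths. The non-backtracking walks of length $j$ from a port $v$ have total weight at least $cr^j$. Each extends by at most $L$ steps to a non-backtracking walk that ends at a port, which costs a factor of at most $t_0^{-L}$. If $j+L$ is less than half the girth, the extended walks are paths with distinct end nodes. By (F2), $\mathbb Ex_vx_{v'}$ is nonnegative and at least the weight of any path from $v$ to $v'$. Taking $j$ maximal gives $\mathbb Ex_vM\ge cn^\kappa$. For bounded $n$, we use $\mathbb Ex_vM\ge1$ instead. Now sum over $v$.

(b) We compare with a tree, as in Dembo and Montanari (2010). Run LBP for the ferromagnet on $G_0$ from $\nu^0=0$, with field $h$ at node $1$. For fixed $j$ and large $k$, the ball of radius $j$ around a port $v$ is a tree. Deleting all edges outside it, (F2) gives
$$\mathbb Ex_v\ge\tanh(h+\nu^j_{0\to1}+\nu^j_{2\to1}).$$
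The messages $\nu^j$ increase to a fixed point $\nu$, which is strictly positive by irreducibility.

Let $\Phi$ be the LBP map of the ferromagnet without fields. Since $r>1$, there is a $\delta_0>0$, independent of $h$, such that
$$\Phi(\delta\zeta)>\delta\zeta\quad\text{in every coordinate, for }0<\delta\le\delta_0.\tag{13}$$
Put $\delta=\min_e\nu_e/\zeta_e$. If $\delta\le\delta_0$, then $\nu\ge\Phi(\nu)\ge\Phi(\delta\zeta)>\delta\zeta$, which contradicts the definition of $\delta$. Thus $\nu\ge\delta_0\zeta$, and we can take $m_0=\tanh(\delta_0\zeta_{0\to1})$. ∎

**Non-uniqueness on the computation tree.** Flipping spins makes the computation tree of a cluster ferromagnetic. By (F2), deleting the chords can only lower the magnetization of the root under the plus boundary condition. The remaining strengths are at least $t_0$, with strict inequality on $\{3,4\}$, so (13) holds for them with their own Perron vector. By monotonicity, messages started from the plus boundary stay above $\delta_0\zeta$. The root magnetization is thus bounded away from zero, and the plus and minus Gibbs measures differ.

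## Appendix C. Proofs of Sec. 3.3

**Proof of Theorem 5.** We first choose a small $w>0$ and then one large cluster from Proposition 4. Both are constants of the reduction. Put $\ell=\lfloor n/6\rfloor$ and $\mu=M/n$.

*Part 1: The instance.* An ordering $\psi$ of the ports defines six disjoint lists of $\ell$ consecutive ports. Call three of them outgoing and three incoming. Given a cubic graph $\Gamma$ on $V$ nodes, orient its edges and take one copy of the cluster for each node. For each edge $ab$, match an unused outgoing list of $a$ with an unused incoming list of $b$, position by position, with coupling $-w$.

The new edges form a matching on the ports. For small $w$, the model therefore has the required degrees and strengths, and it is stable by Proposition 3 and Lemma 2.

Let $O_{ab}$ be the sum of the $\ell$ spin products across the edge $ab$, and let $Z_0$ be the partition function of one cluster. With $\mathbb E$ taken over independent clusters,
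$$\Lambda:=\log Z-V\log Z_0=\log\mathbb E\exp\Big(-w\sum_{ab}O_{ab}\Big).$$

*Part 2: Only the magnetizations matter.* Put $E_{ab}=O_{ab}-\ell\mu_a\mu_b$. Fix the spins of both clusters and let $\psi$ be uniformly random. The two lists occupy disjoint positions of $\psi$, so each product in $O_{ab}$ involves a uniform pair of distinct port labels. This gives $|\mathbb E_\psi E_{ab}|\le2\ell/(n-1)\le1$.

A transposition in $\psi$ changes $O_{ab}$ by at most $4$. Revealing the $2\ell$ relevant values one at a time, Azuma's bound gives
$$\mathbb E_\psi e^{\lambda|E_{ab}|}\le2\exp(\lambda+16\lambda^2\ell)\qquad(\lambda>0).$$
Take $\lambda=8w$, average over the spins, and sum over the nine possible pairs of lists. For large $\ell$ there is then a single ordering $\psi$ with $\mathbb Ee^{8w|E_{ab}|}\le\exp(1025w^2\ell)$ for all nine pairs. We fix this ordering.

By Vizing's theorem, the edges of $\Gamma$ split into four matchings. Within a matching, the $E_{ab}$ are independent. Hölder's inequality gives
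$$\mathbb E\exp\Big(2w\sum_{ab}|E_{ab}|\Big)\le\exp(Cw^2\ell V)$$
with an absolute constant $C$. Define $W(\lambda)=\log\mathbb E\exp(-\lambda\ell\sum_{ab}\mu_a\mu_b)$. Two applications of the Cauchy–Schwarz inequality yield
$$2W(w/2)-Cw^2\ell V\le\Lambda\le\tfrac12W(2w)+Cw^2\ell V.\tag{14}$$

*Part 3: Evaluation of $W$.* The functions $\varphi_n(h)=\ell^{-1}\log\mathbb Ee^{h\ell\mu}$ are even, convex, and $1$-Lipschitz, and they vanish at zero. Pass to a subsequence of clusters along which they converge to a function $\varphi$.

The tilt $e^{h\ell\mu}$ puts a field $h\ell/n\ge h/7$ on each port when $n$ is large. Proposition 4(b) therefore gives $\liminf\varphi_n'(h)\ge m_0$ for all $h>0$. By Fatou's lemma, $\varphi(h)\ge m_0h$, so
$$\mu_\star:=\varphi'(0+)\ge m_0>0.$$
Let $U=\max_{\sigma\in\{\pm1\}^V}(-\sum_{ab}\sigma_a\sigma_b)$. This is twice the maximum cut minus $3V/2$, and $0\le U\le3V/2$.

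For an upper bound on $W$, clip each $\mu_a$ to $[-\mu_\star,\mu_\star]$. A multilinear function on a cube is maximal at a corner, so
$$-\sum_{ab}\mu_a\mu_b\le\mu_\star^2U+3\sum_a(|\mu_a|-\mu_\star)_+.$$
By independence,
$$W(\lambda)\le\lambda\ell\mu_\star^2U+V\log\Big(1+2e^{\ell(\varphi_n(3\lambda)-3\lambda\mu_\star)}\Big).\tag{15}$$

For a lower bound, let $\sigma$ attain $U$, and tilt cluster $a$ by $e^{\sigma_ah\ell\mu_a}$ with $h=\lambda^2$. The tilted mean of $\mu_a$ is $\sigma_a\varphi_n'(h)$. The relative entropy of the tilted cluster is $\ell(h\varphi_n'(h)-\varphi_n(h))\le\ell h$. The Gibbs variational principle gives
$$W(\lambda)\ge\lambda\ell\,\varphi_n'(\lambda^2)^2\,U-\lambda^2\ell V.\tag{16}$$

By convexity, $\liminf\varphi_n'(h)\ge\varphi(h)/h\ge\mu_\star$. Also $0\le\varphi(3\lambda)-3\lambda\mu_\star=o(\lambda)$ as $\lambda\downarrow0$. Choose first $w$ small and then $n$ large. Then (14)–(16) give, for every $\Gamma$,
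$$|\Lambda-w\ell\mu_\star^2U|\le\tfrac12\varepsilon_0\,w\ell\mu_\star^2V.$$
The number of nodes $N$ is a constant multiple of $V$. For small enough $c$, an estimate of $\log Z$ within $cN$ thus determines $U$ within $\varepsilon_0V$. All real constants involved are needed only to a fixed precision. The theorem follows from (F3). ∎

## Appendix D. Proofs of Sec. 3.4

**Proof of Theorem 6.** Let $\omega=\min\{t,1/(12K_0)\}$. Take a cluster from Proposition 4 and attach a new leaf to each port with coupling $\omega/2$. Call the result a *connector*, and let $M'$ be the sum of its leaf spins. The conditional mean of $M'$ given the ports is $M\tanh(\omega/2)$. Hence $\mathbb EM'^2\ge cn^{1+\kappa}$ with a new constant $c$.

Join a visible node $a$ to all leaves with coupling $w$, and a visible node $b$ to all leaves with coupling $\pm w$, using one common sign. Summing out the connector leaves a factor proportional to
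$$\mathbb E\,e^{w(x_a\pm x_b)M'}\ \propto\ e^{\pm I(w)x_ax_b},$$
where
$$I(w)=\tfrac12\log\mathbb E\cosh(2wM')\ge\tfrac12\log\big(1+2cw^2n^{1+\kappa}\big).$$
So we can choose a rational $w_n$ with $I(w_n)\ge1$ and $nw_n^2=O(n^{-\kappa})$. By continuity, $I$ takes every value in $[0,1]$ on $[0,w_n]$.

Replace each edge $\{a,b\}$ of $p$ by $\lceil|J_{ab}|\rceil$ connectors, with parameters $w\le w_n$ and signs chosen so that the effective couplings add up to $J_{ab}$. Keep the visible fields. The resulting model $\hat p$ satisfies (a).

Let $d$ be the largest number of connectors at a visible node. The matrix of absolute couplings between visible nodes and leaves has spectral norm at most $w_n\sqrt{2dn}$. For any small constant $c'>0$, some $n=\operatorname{poly}(d/\delta)$ achieves $dnw_n^2\le c'\delta$.

With this choice, all edges outside the clusters together have norm at most $\omega$. By Lemma 2, both $\hat p$ and a single connector are $K$-stable, with $K$ depending only on $\Delta$ and $t$. Ports and leaves now have degree three. For an edge at a visible node, the left side of (4) is at most $2dnw_n^2<1$. This proves (b).

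For (c), consider the fixed point of LBP on $\hat p$. Inside a connector, it is a fixed point for fields of magnitude at most $2w_n$ on the leaves. Since $\nabla\mathcal F_0(0)=0$, Proposition 1(b) bounds the Bethe magnetizations of the connector by $\|m\|\le2(1+K)w_n\sqrt n$. A leaf $l$ sends the message
$$|\nu_{l\to a}|\le w_n|\tanh h_{l\to a}|\le w_n(|m_l|+w_n).$$
By the Cauchy–Schwarz inequality, the messages entering $a$ have total magnitude at most $(3+2K)dnw_n^2\le\delta$. Claim (c) follows from (3). ∎

**Proof of Corollary 7.** We reduce from the NP-complete problem of deciding whether a graph on $V$ nodes has an independent set of size $k\ge1$. Give its nodes weight $g_i=2$, and add a node $z$ of weight $g_z=2k-1$ that is adjacent to all of them. For $\xi\in\{0,1\}^{V+1}$, put
$$\Psi(\xi)=\sum_ig_i\xi_i-(2k+1)\sum_{\{i,j\}}\xi_i\xi_j.$$
The maximizers of this integer-valued function are independent sets. They all have $\xi_z=0$ if the original graph has an independent set of size $k$, and they all have $\xi_z=1$ otherwise.

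Introduce a reference spin $x_0$ and substitute $\xi_i=(1+x_0x_i)/2$. Up to a constant, $4\Psi$ is then a sum of pair interactions with integer couplings of polynomial size. Fix a large integer $A$, and realize each unit of coupling by $R=V+2A$ connectors with parameter $w_n$. Put the field $A$ on $z$ and the field $2A$ on $x_0$. Choose $n$ as in the proof of Theorem 6, with accuracy $\delta/2$. This takes polynomial time, and the visible distribution is proportional to
$$\exp\big(4RI(w_n)\Psi+Ax_z+2Ax_0\big),\qquad I(w_n)\ge1.$$

Configurations that do not maximize $\Psi$ have total probability at most $2^{V+2}e^{6A-4R}\le4e^{-2A}$. The maximizers come in pairs $\pm x$, and the member with $x_0=1$ is heavier by a factor of at least $e^{2A}$. Hence $\mathbb Ex_z$ is within $O(e^{-2A})$ of $-1$ if an independent set of size $k$ exists, and of $+1$ otherwise. In both cases, the Bethe magnetization of $z$ is within $\delta/2$ of $\tanh A$. Taking $A$ large in terms of $\delta$ completes the proof. ∎
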